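\documentclass[12pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\def\Re{\mathbb{R}}
\def\M{\mathcal{M}}
\def\Lc{\mathcal{L}}
\def\Cc{\mathcal{C}}
\def\Bc{\mathcal{B}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Matrix Recovery from Permutations\\ via Rook Placements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We give an elementary proof of a theorem of Tsakiris: a generic rank-deficient matrix is determined by its unordered entries, up to transposition and reordering of rows and columns. For rank $r$, a single test matrix with $r+1$ ones replaces the theory of determinantal ideals and their Gr\"obner bases. With a second test matrix we also settle the problem for every ladder, correcting the original statement in that setting.
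\end{abstract}
\begin{IEEEkeywords}
Unlabeled Principal Component Analysis, Ladder Matrices, Rank Preservers, Rook Placements
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

In \cite{T22} Tsakiris asked whether an $m\times n$ matrix of rank $r<\min\{m,n\}$ can be recovered after all of its entries have been shuffled. The question extends \emph{unlabeled sensing} \cite{UHV18}, where one vector of a known subspace is shuffled, and \emph{unlabeled principal component analysis} \cite{YPT21}, where each column is shuffled separately. His main theorem says that a shuffle raises the rank of a generic matrix, unless it is built from row permutations, column permutations and transposition.\footnote{All our comparisons and corrections refer to the preprint of July 2022. We have not been able to consult the later journal article \cite{T24}.} The proof uses two substantial facts about the $(r+1)\times(r+1)$ minors: they generate the vanishing ideal of the matrices of rank at most $r$, and they form a Gr\"obner basis of it.

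Two other routes are suggested by the literature. For the analogous problem of unlabeled distances, Boutin \& Kemper \cite{BK04} examine which monomials of lowest degree occur in an ideal of minors; Edidin \& Suresh \cite{ES26} recently did the same for Gram matrices. This avoids Gr\"obner bases, but one still has to know the vanishing ideal. Alternatively, one may regard the shuffle as a linear map and invoke the classification of linear rank preservers (e.g., \cite{MM59,CL83}), which moves the difficulty into a stronger theorem.

This article gives a proof that needs none of these results. A shuffle that is not of the expected kind separates two cells of some row or column into different rows and different columns. Complete their new positions to a placement of $r+1$ non-attacking rooks, and write a one under each rook and zeros elsewhere. This matrix has rank $r+1$. Before the shuffle, two of its ones shared a row or column, so its rank was at most $r$. One such matrix for each shuffle is enough for the generic statement.

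The ingredients have precedents. The separated pair of cells is also the starting point in \cite{T22}, and the strategy of showing that adjacency is preserved appears in \cite{BK04}. Testing a map on sparse zero-one matrices, as well as our Lemma \ref{lem:lines}, is familiar from the work of Beasley, Pullman and Song on term-rank preservers \cite{BP87,BS13}. Our contribution is to observe that such tests can replace the commutative algebra in \cite{T22}, and to carry them over to \emph{ladder matrices}. For those, the list of exceptional permutations in \cite{T22} is incomplete, and we prove a necessary and sufficient condition valid for every ladder.

\S\ref{sec:prelim} fixes terminology. \S\ref{sec:results} states four theorems, numbered as their counterparts in \cite{T22}, and \S\ref{sec:proofs} proves them. The proof of the main theorem is entirely contained in \S\ref{sec:proof-main}.

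\section{Preliminaries}\label{sec:prelim}

\subsection{Unlabeled PCA}

Write $[a]=\{1,\dots,a\}$, and let $\M_{r,m\times n}$ be the variety of real $m\times n$ matrices of rank at most $r$. We always take $r\ge1$, since for $r=0$ there is nothing to recover. As in \cite{T22,YPT21}, a property holds for a \emph{generic} point of a variety $\M$ if it holds on a non-empty Zariski open subset. Equivalently, there is a polynomial $f$, not identically zero on $\M$, such that every $X\in\M$ with $f(X)\neq0$ has the property. The varieties of matrices considered below are irreducible \cite{N86}, so such subsets are dense. This explains the terminology, but is not used in our proofs.

For context we recall the column-wise result that Theorem \ref{thm:main} extends.

\begin{thmA}[\cite{YPT21}]
Let $X$ be a generic matrix of rank $r<\min\{m,n\}$. If the entries within each column of $X$ are permuted, then the rank increases, unless all columns undergo the same permutation.
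\end{thmA}

\subsection{Cells, Lines and Rooks}

A \emph{cell} is an element of $[m]\times[n]$, and a \emph{line} is a row or a column of cells. Two cells are \emph{collinear} if some line contains both. A \emph{rook placement} is a set of cells no two of which are collinear.

A permutation $\pi$ of the cells acts on matrices by moving the entry in cell $c$ to cell $\pi(c)$. For a set $S$ of cells, $E_S$ denotes the matrix with ones on $S$ and zeros elsewhere. Thus $\pi(E_S)=E_{\pi(S)}$.

\begin{dfn}[standard permutation]\label{dfn:standard}
We call $\pi$ standard on a set $S$ of cells if there are injective maps $\sigma$ and $\tau$, defined respectively on the row and column indices occurring in $S$, such that either
\begin{align}
\pi(i,j)&=(\sigma(i),\tau(j))\quad\text{on all of $S$, or}\label{eq:direct}\\
\pi(i,j)&=(\tau(j),\sigma(i))\quad\text{on all of $S$.}\label{eq:transposed}
\end{align}
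When $S=[m]\times[n]$ we just say that $\pi$ is standard.
\end{dfn}

\section{Recovery From Permutations}\label{sec:results}

\subsection{Matrices of Bounded Rank}

\subsubsection{Uniqueness}

The standard permutations are the maps $X\mapsto\Pi_1X\Pi_2$ and, if $m=n$, the maps $X\mapsto\Pi_1X^\top\Pi_2$, where $\Pi_1,\Pi_2$ are permutation matrices. They preserve the rank. The main theorem of \cite{T22} is the converse.

\begin{thm}\label{thm:main}
Let $X$ be a generic $m\times n$ matrix of rank $r<\min\{m,n\}$. Then $\rank\pi(X)>r$ for every permutation $\pi$ of the cells that is not standard.
\end{thm}

\noindent In \cite{T22} the transposed case is recorded as $\pi(X)=X^\top$, which has to be read up to row and column permutations.

\subsubsection{A Polynomial System of Equations}

Let $p_\nu(Y)$ be the sum of the $\nu$th powers of the entries of $Y$. The numbers $p_\nu(X)$ can be computed from any shuffle of $X$, and a few combinations of them suffice for recovery.

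\begin{thm}\label{thm:system}
Fix $X$ as in Theorem \ref{thm:main}, and form $r(m+n-r)+1$ generic linear combinations of the equations $p_\nu(Y)=p_\nu(X)$, $\nu\in[mn]$. Their common solutions in $\M_{r,m\times n}$ are exactly the matrices $\pi(X)$ with $\pi$ standard.
\end{thm}

\subsection{Ladder Matrices}

\subsubsection{Ladders and Ladder-Rank}

We restate the definitions of \cite{T22}, dropping the normalization that the cells $(1,1)$ and $(m,n)$ belong to the ladder.

\begin{dfn}[ladder, ladder-rank]
A ladder is a set $\Lc$ of cells closed under coordinatewise minimum and maximum. A ladder matrix is a matrix $X$ that vanishes outside $\Lc$. Its ladder-rank $\rank_\Lc X$ is the largest rank of a submatrix $X_{\I,\J}$ with $\I\times\J\subset\Lc$.
\end{dfn}

\noindent Let $\M_{r,\Lc}$ be the variety of ladder matrices of ladder-rank at most $r$. We assume that the value $r$ is attained, that is, some $r\times r$ submatrix lies inside $\Lc$. Permutations of $\Lc$ act on ladder matrices as before.

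\subsubsection{Ladder-Rank Preserving Permutations}

Theorem 3 of \cite{T22} allows three kinds of exceptional permutations: those of ladder-rows and ladder-columns, those of cells lying in no $r\times r$ submatrix inside $\Lc$, and transposition. There can be others.

\begin{ex}\label{ex:two-blocks}
Take $r=1$, and let $\Lc$ be $[3]\times[3]$ without $(1,3)$ and $(3,1)$. Consider the permutation
$$
\begin{bmatrix}a&b&0\\c&d&e\\0&g&h\end{bmatrix}\longmapsto
\begin{bmatrix}a&c&0\\b&d&e\\0&g&h\end{bmatrix}.
$$
It preserves $\M_{1,\Lc}$, whose equations are $ad=bc$ and $dh=eg$. No cell here qualifies for an exception of the second kind, and the other two kinds preserve collinearity. Since $c$ and $e$ do not remain collinear, this permutation is not a composition of the listed ones.
\end{ex}

In the example one part of the ladder is transposed on its own. The next definition identifies the parts that must move as a whole.

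\begin{dfn}[squares, classes, blocks]
A square is a set $\I\times\J\subset\Lc$ with $\#\I=\#\J=r+1$. Two squares are linked if they share at least two cells. Linking generates an equivalence relation, which partitions the squares into classes. A block is the union of the squares in a class. A cell of $\Lc$ that lies in no square is free.
\end{dfn}

\subsubsection{Recovery of Ladder Matrices}

\begin{thm}\label{thm:ladder}
Let $X$ be a generic ladder matrix of ladder-rank $r$ on $\Lc$. For every permutation $\pi$ of $\Lc$ the following are equivalent:
\begin{enumerate}[(i)]
\item $\rank_\Lc\pi(X)\le r$;
\item $\pi$ is standard on every square;
\item $\pi$ is standard on every block.
\end{enumerate}
Such a $\pi$ maps blocks onto blocks and free cells to free cells.
\end{thm}

\noindent If there is just one block, we get the picture proposed in \cite{T22}: the rows and columns of the block are permuted, possibly with a transposition, and the free cells are permuted at will. The ladder of Example \ref{ex:two-blocks} has two blocks.

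\begin{thm}\label{thm:ladder-system}
Fix $X$ as in Theorem \ref{thm:ladder}, and form $\dim\M_{r,\Lc}+1$ generic linear combinations of the equations $p_\nu(Y)=p_\nu(X)$, $\nu\in[\#\Lc]$. Their common solutions in $\M_{r,\Lc}$ are exactly the matrices $\pi(X)$, where $\pi$ is a permutation of $\Lc$ that is standard on every block.
\end{thm}

\section{Proofs}\label{sec:proofs}

Theorems \ref{thm:main} and \ref{thm:ladder} are proved from first principles. Theorems \ref{thm:system} and \ref{thm:ladder-system} follow from them by a classical dimension count.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

\begin{lem}\label{lem:lines}
Let $m,n\ge2$. A permutation $\pi$ of $[m]\times[n]$ that takes collinear pairs to collinear pairs is standard.
\end{lem}
\begin{proof}
Being a power of $\pi$, the inverse $\pi^{-1}$ has the same property. The lines are the maximal sets of pairwise collinear cells, because a cell collinear with two distinct cells of a line lies on that line. So $\pi$ permutes the lines. Two distinct lines are disjoint exactly when both are rows or both are columns. Hence $\pi$ either preserves the family of rows and the family of columns, or exchanges them. As each cell is the intersection of its row and its column, this gives \eqref{eq:direct} or \eqref{eq:transposed}.
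\end{proof}

\begin{lem}\label{lem:witness}
If $\pi$ is not standard, there is a matrix $W$ with $\rank W\le r$ and $\rank\pi(W)=r+1$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:lines}, some collinear cells $a,b$ have non-collinear images. Since $2\le r+1\le\min\{m,n\}$, the pair $\pi(a),\pi(b)$ extends to a rook placement $T$ of size $r+1$. Put $W=E_{\pi^{-1}(T)}$. Then $\pi(W)=E_T$ has rank $r+1$. But two of the $r+1$ ones of $W$ are collinear, so $W$ has at most $r$ non-zero rows or at most $r$ non-zero columns.
\end{proof}

\begin{lem}\label{lem:generic}
Suppose that each of the polynomials $f_1,\dots,f_s$ is non-zero at some point of $\M_{r,m\times n}$. Then so is their product.
\end{lem}
\begin{proof}
The points of $\M_{r,m\times n}$ are the products $AB$ with $A\in\Re^{m\times r}$ and $B\in\Re^{r\times n}$. Each $f_k(AB)$ is a non-zero polynomial in the entries of $A$ and $B$. Hence their product is a non-zero polynomial, and it takes a non-zero value.
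\end{proof}

For each non-standard $\pi$, Lemma \ref{lem:witness} provides an $(r+1)\times(r+1)$ minor of $\pi(X)$ which, as a polynomial in $X$, does not vanish identically on $\M_{r,m\times n}$. Let $f$ be the product of these minors and of one $r\times r$ minor of $X$. By Lemma \ref{lem:generic}, $f$ does not vanish identically on $\M_{r,m\times n}$. Every $X\in\M_{r,m\times n}$ with $f(X)\neq0$ has rank $r$ and satisfies $\rank\pi(X)>r$ for all non-standard $\pi$. \qed

\subsection{Proof of Theorem \ref{thm:system}}\label{sec:proof-system}

We use the following properties of the dimension of semialgebraic sets \cite[\S2.8]{BCR98}. It is additive in products, and the dimension of a finite union is the largest dimension of a member. It is not increased by semialgebraic maps, and it is unchanged by Zariski closure.

Put $\M=\M_{r,m\times n}$, $d=\dim\M=r(m+n-r)$ and $N=mn$. Let $q(Y)\in\Re^N$ have coordinates $q_\nu(Y)=p_\nu(Y)-p_\nu(X)$. By Newton's identities, $q(Y)=0$ if and only if $Y$ is a shuffle of $X$. Our system is $Cq(Y)=0$ with $C\in\Re^{(d+1)\times N}$. Call $C$ \emph{bad} if there is a solution $Y\in\M$ with $q(Y)\neq0$.

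If $Cq(Y)=0$ and $q_\nu(Y)\neq0$, then column $\nu$ of $C$ is a rational function of $Y$ and the other $N-1$ columns. So the bad matrices form the union of $N$ semialgebraic images of sets of dimension at most
$$d+(d+1)(N-1)<(d+1)N.$$
They therefore lie in a proper algebraic subset of $\Re^{(d+1)\times N}$. For $C$ outside it, the solutions in $\M$ are the shuffles of $X$ that lie in $\M$, and Theorem \ref{thm:main} identifies these. \qed

\subsection{Proof of Theorem \ref{thm:ladder}}

Write $W_\Lc$ for the matrix obtained from $W$ by setting the entries outside $\Lc$ to zero. If $\rank W\le r$, then $W_\Lc\in\M_{r,\Lc}$. For a permutation $\pi$ of $\Lc$ and a square $Q$, let $f_{\pi,Q}(W)$ be the minor of $\pi(W_\Lc)$ on $Q$.

\begin{lem}\label{lem:square}
If $f_{\pi,Q}$ vanishes on $\M_{r,m\times n}$, then $\pi^{-1}(Q)$ is a square and $\pi$ is standard on it.
\end{lem}
\begin{proof}
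Let $T\subset Q$ be a rook placement of size $r+1$. Then $f_{\pi,Q}(E_{\pi^{-1}(T)})=\pm1$, so $E_{\pi^{-1}(T)}$ has rank greater than $r$. As in Lemma \ref{lem:witness}, this forces $\pi^{-1}(T)$ to be a rook placement. Every non-collinear pair in $Q$ lies in such a $T$, so its preimage is non-collinear.

Now fix $T$, and let $(i_0,j_0),\dots,(i_r,j_r)$ be the cells of $\pi^{-1}(T)$. For $k\neq l$ put
$$S=\pi^{-1}(T)\cup\{(i_k,j_l),(i_l,j_k)\}.$$
The matrix $E_S$ has $r+1$ non-zero rows, two of which are equal. Hence $f_{\pi,Q}(E_S)=0$. In the expansion of this determinant $T$ contributes $\pm1$, so some other rook placement of size $r+1$ in $Q$ contributes too. It has at least two cells outside $T$, and these can only be the images of $(i_k,j_l)$ and $(i_l,j_k)$. In particular $(i_k,j_l)\in\Lc$ and $\pi(i_k,j_l)\in Q$. By counting,
$$\pi^{-1}(Q)=\{i_0,\dots,i_r\}\times\{j_0,\dots,j_r\}.$$
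By the first paragraph, $\pi$ takes collinear pairs of this square to collinear pairs of $Q$. Identify both squares with $[r+1]\times[r+1]$ and apply Lemma \ref{lem:lines}.
\end{proof}

To pass from squares to blocks we need one combinatorial fact. This is the only place where the ladder condition is used.

\begin{lem}\label{lem:chain}
Let $\Bc$ be the block of a class $\Cc$, and let $a,b\in\Bc$ lie on a line $\ell$. There are $Q_0,\dots,Q_s\in\Cc$ with $a\in Q_0$ and $b\in Q_s$, such that any two consecutive squares share a cell of $\ell$.
\end{lem}
\begin{proof}
After deleting the lines that miss $\Lc$ and renumbering, we may assume that $\Lc$ meets every line. The coordinatewise median $\med$ of three cells is built from minima and maxima, so $\Lc$ is closed under it. If $(i,j),(i,l)\in\Lc$ and $j<y<l$, choose a cell $(x,y)\in\Lc$; the median of the three cells is $(i,y)$. So $\Lc$ meets each row in an interval, and likewise each column. Consequently $\Lc$ contains the \emph{hull} of each square, by which we mean the smallest product of intervals containing it. Call a square \emph{solid} if it equals its hull.

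All squares in one hull belong to the same class, because exchanging a single row or column retains $r(r+1)\ge2$ cells. The solid ones cover the hull, and are joined to each other by unit shifts, which are links. If two squares are linked, their hulls share two adjacent cells, and each hull contains a solid square through both cells. It follows that $\Cc$ contains a sequence of solid squares, consecutive ones linked, of which the first contains $a$ and the last contains $b$.

Write these as $u_k+D$ for $0\le k\le s$, where $D=\{0,\dots,r\}^2$, and put
$$v_k=\med(u_0,u_k,u_s),\qquad Q_k=v_k+D.$$
For $\delta\in D$, the cell $v_k+\delta$ is the median of $u_0+\delta$, $u_k+\delta$ and $u_s+\delta$, so $Q_k\subset\Lc$. We have $v_0=u_0$ and $v_s=u_s$. In each coordinate, $v_{k-1}$ and $v_k$ are at most as far apart as $u_{k-1}$ and $u_k$. So $Q_{k-1}$ and $Q_k$ are linked, and all $Q_k$ belong to $\Cc$. Each coordinate of $v_k$ lies between those of $u_0$ and $u_s$, so $Q_k$ meets $\ell$, as $Q_0$ and $Q_s$ do. Finally, two product sets that meet each other and both meet $\ell$ share a cell of $\ell$.
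\end{proof}

Let $f$ be the product of one $r\times r$ minor inside $\Lc$ and of all the $f_{\pi,Q}$ that do not vanish identically on $\M_{r,m\times n}$. By Lemma \ref{lem:generic} there is a $W$ of rank at most $r$ with $f(W_\Lc)=f(W)\neq0$. So $f$ does not vanish identically on $\M_{r,\Lc}$. Take any $X\in\M_{r,\Lc}$ with $f(X)\neq0$; it has ladder-rank $r$.

\emph{(i)$\Rightarrow$(ii).} For every square $Q$ we have $f_{\pi,Q}(X)=0$, so $f_{\pi,Q}$ is not one of the factors of $f$, and Lemma \ref{lem:square} applies. The map $Q\mapsto\pi^{-1}(Q)$ is thus an injection of the finite set of squares into itself. Hence every square has the form $\pi^{-1}(Q)$, and $\pi$ is standard on it.

\emph{(ii)$\Rightarrow$(i).} Under (ii), $\pi$ maps squares to squares, and therefore permutes them. The minor of $\pi(X)$ on $\pi(Q)$ equals, up to sign, the minor of $X$ on $Q$, which is zero. Since $\pi$ preserves the sizes of intersections, it also permutes the classes. This gives the last assertion of the theorem.

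\emph{(ii)$\Rightarrow$(iii).} Two linked squares share two distinct collinear cells, and the images of these cells decide between \eqref{eq:direct} and \eqref{eq:transposed}. So the same alternative holds on all squares of a class $\Cc$. Suppose it is \eqref{eq:direct}; the other case is symmetric. By Lemma \ref{lem:chain}, cells of the block of $\Cc$ that share a row have images that share a row, and likewise for columns. Hence $\pi(i,j)=(\sigma(i),\tau(j))$ on the block, for some maps $\sigma,\tau$. The same argument for $\pi^{-1}$ and the class $\pi(\Cc)$ shows that $\sigma$ and $\tau$ are injective.

\emph{(iii)$\Rightarrow$(ii).} Every square lies in a block. \qed

\subsection{Proof of Theorem \ref{thm:ladder-system}}

Repeat \S\ref{sec:proof-system} with $\M=\M_{r,\Lc}$, $d=\dim\M_{r,\Lc}$ and $N=\#\Lc$. Newton's identities are now applied to the $N$ entries inside $\Lc$, and Theorem \ref{thm:ladder} takes the place of Theorem \ref{thm:main}. The count only needs $d$ to be an upper bound for the semialgebraic dimension of $\M$. It therefore also applies when $d$ is defined, as in \cite{T22}, to be the Krull dimension of the polynomial ring on $\Lc$ modulo the minors on squares. \qed

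\end{document}
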